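\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vq}{\mathbf{q}}

\title{On Diagonalization in the P-Matroid\\ Oriented Matroid Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borzechowski and Weber proved that for every uniform P-matroid of rank $n$, a deterministic algorithm needs $n$ vertex evaluations to find the sink in the \emph{unique sink orientations} given by its non-degenerate extensions. We give a simpler proof. For every vertex $x$ of the cube we write down one extension with sink $x$, such that evaluating a vertex that differs from $x$ in coordinate $k$ reveals at most the first $k$ bits of $x$. The theorem then follows by diagonalization, without cocircuits, localizations, or partial orientations. The same instances give the bound for the P-matrix linear complementarity problem, and a bound of $n/2$ for randomized algorithms. We also shorten the proof of their other theorem, the reduction that places the total search version of the problem in \textsf{UEOPL}.
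\end{abstract}

\section{Introduction}

Query lower bounds are often proved by an adversary who keeps an unfinished instance and completes it as the queries arrive. When the instances must come from a geometric structure, most of the effort goes into understanding the unfinished ones. This effort can be saved if one has a family of finished instances whose answers are given by a formula. In this paper we follow that route for the \textsc{P-Matroid Oriented Matroid Complementarity Problem} (\textsc{P-OMCP}).

The \textsc{P-OMCP} is Todd's combinatorial version~\cite{todd} of the \textsc{P-Matrix Linear Complementarity Problem} (\textsc{P-LCP}). The matrix becomes an oriented matroid, called a \emph{P-matroid}, and the right-hand side becomes an extension of it by one element. Following Stickney and Watson~\cite{stickney}, Klaus~\cite{klaus} turned each non-degenerate instance into a \emph{unique sink orientation (USO)} of the $n$-cube whose sink encodes the solution.

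Borzechowski and Weber~\cite[Theorems 23 and 24]{bw} showed that finding this sink deterministically takes at least $n$ vertex evaluations, for every fixed uniform P-matroid and for every fixed generic P-matrix. Their adversary passes through degenerate extensions, which orient the cube only partially. To control these, they prove a Szab\'o--Welzl condition for partial orientations, translate localizations into circuits by orthogonality, and determine the partial orientation given by a one-step lexicographic extension \cite[Lemmas 15, 20 and 22]{bw}. They then compose localizations, using a theorem of Las Vergnas~\cite{lasvergnas}, while maintaining an unoriented face with only incoming edges.

Our proof needs none of these steps. We define $2^n$ uniform extensions by a substitution rule for determinant signs, read off their orientations from Cramer's rule, and let the $k$-th bit of the sink be the opposite of the $k$-th bit of the $k$-th query. The only oriented matroid theory we import is the textbook description of uniform oriented matroids by chirotopes. In particular, we prove that our extensions exist.

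Borzechowski and Weber also extended Klaus' reduction to degenerate instances and to total search problems. We prove this theorem as well, so that all three theorems of~\cite{bw} are covered. There the gain is more modest: we keep their construction and their use of circuit elimination, and only shorten the verification.

\subsection{Related Work}

The closest earlier work is~\cite{bw}, from which we take the idea of using lexicographic extensions as hard instances. Our instances are the ones their adversary ends with if it uses the dimensions in increasing order; what we simplify is their construction and analysis. Lexicographic extensions are due to Las Vergnas~\cite{lasvergnas}. Their description by determinant signs and their realization by small perturbations are well known; see \cite[Section 7.2]{book}, and compare~\cite{karp,padrol}. Searching for a string when each query reveals only a prefix is familiar from the \textsc{LeadingOnes} problem of black-box optimization~\cite{droste}, and our randomized bound uses the usual argument for that problem.

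Before~\cite{bw}, Weber and Widmer~\cite{ww} had given a logarithmic lower bound for USOs coming from the \textsc{P-LCP}. For arbitrary USOs, Schurr and Szab\'o~\cite{schurr} gave a deterministic bound of $\Omega(n^2/\log n)$ and a randomized bound of $n/2$. These were recently improved by Batziou, Fearnley, Hollender and Savani~\cite{batziou}, and to $n^{\Omega(\log n)}$ by Balig\'acs, Disser and Mosis~\cite{baligacs}. The orientations in these three papers are not guaranteed to come from P-matroids.

\subsection{Paper Overview}

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:lower} we construct the extensions and prove the lower bounds (Theorems~\ref{thm:main} and~\ref{thm:lcp}). Section~\ref{sec:total}, which does not depend on Section~\ref{sec:lower}, treats the total search problem (Theorem~\ref{thm:total}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Oriented Matroids}

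We follow Bj\"orner et al.~\cite{book}. An oriented matroid on a finite set $E$ is given by its \emph{circuits}. These are non-zero vectors in $\{-,0,+\}^E$, closed under negation, such that the support of one circuit contains that of another only if the two agree up to sign. They also satisfy the \emph{elimination axiom}: if $X\neq Y$ are circuits with $X_f=Y_f=+$, then some circuit $Z$ has $Z_f=0$ and $Z_e\in\{0,X_e,-Y_e\}$ for all $e\in E$.

The \emph{bases} are the maximal sets that contain the support of no circuit. Their common size $n$ is the \emph{rank}, and the oriented matroid is \emph{uniform} if every $n$-set is a basis. For a basis $B$ and $f\notin B$, exactly one circuit is supported in $B\cup\{f\}$ and positive at $f$; this is the \emph{fundamental circuit} $C(B,f)$. An \emph{extension} of an oriented matroid $\M$ on $E$ is an oriented matroid of the same rank on $E\cup\{q\}$ whose circuits vanishing at $q$ are exactly those of $\M$.

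By a \emph{tuple} we mean an ordered list of distinct elements. We write $B[b\to f]$ for the tuple $B$ with its entry $b$ replaced by $f$.

\begin{definition}
A \emph{uniform chirotope} of rank $n$ on $E$ is an alternating map $\chi$ from the $n$-tuples of $E$ to $\{-,+\}$ with the following property. For every $(n+2)$-tuple $(F,a,b,c,d)$, writing $[yz]:=\chi(F,y,z)$, the three signs
\begin{equation}\label{eq:gp}
[ab][cd],\qquad -[ac][bd],\qquad [ad][bc]
\end{equation}
are not all equal.
\end{definition}

The condition is symmetric in $a,b,c,d$, since permuting them only permutes the three signs, up to a common factor. For $n=1$ it is void.

\begin{fact}[{Lawrence~\cite{lawrence}; see \cite[Theorems 3.5.5 and 3.6.2]{book}}]\label{fact:chirotope}
Every uniform chirotope $\chi$ of rank $n$ defines a uniform oriented matroid of rank $n$ through
\begin{equation}\label{eq:cramer}
C(B,f)_b=-\chi(B)\,\chi(B[b\to f])\qquad\text{for all $n$-tuples $B$, $b\in B$, $f\notin B$.}
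\end{equation}
Every uniform oriented matroid of rank $n$ arises in this way.
\end{fact}

For vectors in general position in $\mathbb{R}^n$, the circuits are the sign patterns of the minimal linear dependencies, $\chi$ is the sign of the determinant, and \eqref{eq:cramer} is Cramer's rule.

\subsection{P-OMCP}

From now on, $E=\{s_1,\dots,s_n,t_1,\dots,t_n\}$, and we write $\overline{s_i}=t_i$ and $\overline{t_i}=s_i$. A set is \emph{complementary} if it contains no pair $e,\overline e$, and a circuit is complementary if its support is. A circuit $Z$ supported in $E$ is \emph{sign-reversing} if $Z_eZ_{\overline e}\neq+$ for all $e\in E$.

\begin{definition}
A \emph{P-matroid} is an oriented matroid on $E$ that has $\{s_1,\dots,s_n\}$ as a basis and has no sign-reversing circuit.
\end{definition}

The input to the \textsc{P-OMCP} is an extension $\hM$ of a P-matroid. It is accessed through an oracle that, on input $(B,f)$, returns $C(B,f)$ or reports that $B$ is not a basis. A solution is a complementary circuit that is positive at $q$ and nowhere negative. The extension is \emph{non-degenerate} if $C(B,q)$ has support $B\cup\{q\}$ for each complementary basis $B\subseteq E$. Uniform extensions are non-degenerate by~\eqref{eq:cramer}.

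\subsection{Unique Sink Orientations}

An \emph{orientation} of the $n$-cube is a map $O\colon\{0,1\}^n\to\{-,+\}^n$, where $O(v)_i=+$ means that the edge in dimension $i$ leaves $v$. A \emph{sink} is a vertex $v$ with $O(v)=(-,\dots,-)$, and $O$ is a USO if its restriction to each face has exactly one sink. We say that two distinct vertices $v,w$ \emph{clash} if $O(v)_i=O(w)_i$ whenever $v_i\neq w_i$. Szab\'o and Welzl~\cite{szabo} showed that the USOs are exactly the orientations without a clash.

A \emph{sink-finding algorithm} adaptively queries values $O(v)$ of a USO and then outputs the sink. It need not query the sink itself.

\subsection{Klaus' Reduction}

For a vertex $v$, let $b_i(v):=s_i$ if $v_i=0$ and $b_i(v):=t_i$ if $v_i=1$, and let $B(v):=(b_1(v),\dots,b_n(v))$. To a non-degenerate extension of a P-matroid, Klaus~\cite{klaus} assigns the orientation
\begin{equation}\label{eq:klaus}
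O(v)_i:=-C(B(v),q)_{b_i(v)}.
\end{equation}
This is the \emph{P-matroid USO} of the extension. A proof that it is a USO is included in Section~\ref{sec:total}.

\section{A Construction Based on Diagonalization}\label{sec:lower}

Fix a uniform P-matroid $\M$ with chirotope $\chi$. For each vertex $x$ we want an extension with sink $x$. If the entries $e_1,\dots,e_n$ of $B(x)$ were vectors, we could take the new element to be $-(\varepsilon e_1+\varepsilon^2e_2+\dots+\varepsilon^ne_n)$. In a determinant, this vector acts like $-e_j$ for the first $e_j$ that is not already a column. This rule makes sense without any vectors.

\begin{definition}\label{def:ext}
Let $x\in\{0,1\}^n$ and $(e_1,\dots,e_n):=B(x)$. For an $n$-tuple $A$ of $E\cup\{q\}$, set
\[
\chi_x(A):=\begin{cases}
\chi(A)&\text{if }q\notin A,\\
-\chi(A[q\to e_j])&\text{if $q\in A$, where $j$ is least with }e_j\notin A.
\end{cases}
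\]
\end{definition}

In the second case $j$ exists, because only $n-1$ entries of $A$ lie in $E$. The next lemma is a special case of Las Vergnas' result on lexicographic extensions. In this form it can be checked directly.

\begin{lemma}\label{lem:ext}
The map $\chi_x$ is a uniform chirotope.
\end{lemma}

\begin{proof}
It is alternating, since $j$ does not depend on the order of $A$. Consider the signs \eqref{eq:gp} for $\chi_x$ and a tuple $(F,a,b,c,d)$, and let $e$ be the first of $e_1,\dots,e_n$ outside $F$. If $q$ does not occur in the tuple, the condition is inherited from $\chi$.

Suppose that $q\in\{a,b,c,d\}$, say $q=a$. Then $[qy]=-[ey]$ for all $y\in\{b,c,d\}\setminus\{e\}$. If $e\notin\{b,c,d\}$, the three signs are thus the negatives of those for $(F,e,b,c,d)$. Otherwise, say $e=b$. Then the last two signs are $[bc][bd]$ and $-[bd][bc]$, which differ.

Finally, suppose that $q\in F$. Replace $q$ by $e$, and at the same time $e$ by $q$ if $e$ occurs. This negates all six brackets: by alternation if the bracket contains $e$, and by Definition~\ref{def:ext} if it does not. The three signs are therefore unchanged, and we are in one of the previous cases.
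\end{proof}

As $\chi_x$ agrees with $\chi$ on $E$, Fact~\ref{fact:chirotope} gives a uniform, and hence non-degenerate, extension $\hM_x$ of $\M$. Let $O_x$ be its P-matroid USO.

\begin{lemma}\label{lem:prefix}
The sink of $O_x$ is $x$. If $v_k\neq x_k$, then $O_x(v)$ is determined by $v$ and $x_1,\dots,x_k$.
\end{lemma}

\begin{proof}
The element $b_j(x)$ is missing from $B(v)[b_i(v)\to q]$ exactly if $j=i$ or $v_j\neq x_j$. For the least such $j$, equations \eqref{eq:klaus} and \eqref{eq:cramer} and Definition~\ref{def:ext} give
\[
O_x(v)_i=\chi(B(v))\,\chi_x\bigl(B(v)[b_i(v)\to q]\bigr)
=-\chi(B(v))\,\chi\bigl(B(v)[b_i(v)\to b_j(x)]\bigr).
\]
If $v=x$, then $j=i$ and the value is $-$. If $v_k\neq x_k$, then $j\le k$, so both $j$ and $b_j(x)$ can be read off from $i$, $v$ and $x_1,\dots,x_k$.
\end{proof}

One new bit of $x$ is thus enough to make a query miss the sink and to fix its answer.

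\begin{theorem}[{\cite[Theorem 23]{bw}}]\label{thm:main}
For every uniform P-matroid $\M$ of rank $n$ and every deterministic sink-finding algorithm $\A$, there is a non-degenerate extension of $\M$ on whose P-matroid USO $\A$ makes at least $n$ queries.
\end{theorem}

\begin{proof}
Let $v^1,v^2,\dots$ be the vertices that $\A$ names when run on $O_x$, that is, its queries followed by its output. We choose $x$ bit by bit, according to
\[
x_k:=1-v^k_k\qquad(k=1,\dots,n).
\]
To see that this is well defined, suppose that $x_1,\dots,x_{k-1}$ have been chosen in this way. However $x$ is completed, none of $v^1,\dots,v^{k-1}$ is the sink $x$, so all of them are queries. By Lemma~\ref{lem:prefix}, their answers do not depend on the completion. Hence $\A$ names a further vertex $v^k$, which does not depend on the completion either.

In the end, $v^1,\dots,v^n$ all differ from the sink of $O_x$, so all of them are queries.
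\end{proof}

The algorithm may know $\M$, and may even know that its input is one of the $O_x$. Since these instances do not depend on the algorithm, we can also pick one at random.

\begin{corollary}\label{cor:random}
For every randomized algorithm that always outputs the sink, there is an $x$ such that the algorithm makes at least $n/2$ queries to $O_x$ in expectation.
\end{corollary}

\begin{proof}
By averaging, it suffices to consider a deterministic algorithm and a uniformly random $x$. Let $u^k$ be the first vertex named that agrees with $x$ in the first $k-1$ coordinates; it exists since the output is $x$. By Lemma~\ref{lem:prefix}, all earlier answers, and hence $u^k$, are determined by $x_1,\dots,x_{k-1}$. So with probability $1/2$, the vertex $u^k$ is a query whose first difference from $x$ is in coordinate $k$. Such queries are distinct for distinct $k$, and we sum over $k=1,\dots,n$.
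\end{proof}

\subsection{P-LCP}

A \emph{P-matrix} is a square matrix whose principal minors are all positive. Given a P-matrix $M\in\mathbb{R}^{n\times n}$ and $\vq\in\mathbb{R}^n$, the \textsc{P-LCP} asks for $w,z\geq0$ with $w-Mz=\vq$ and $w^Tz=0$. Identify $s_1,\dots,s_n,t_1,\dots,t_n,q$ with the columns of $[I;-M;-\vq]$. The oriented matroid of these columns extends a P-matroid~\cite{todd,klaus}. If it is non-degenerate, its USO is the \emph{P-cube} of $(M,\vq)$, as defined by Stickney and Watson~\cite{stickney}.

\begin{theorem}[{\cite[Theorem 24]{bw}}]\label{thm:lcp}
Let $M\in\mathbb{R}^{n\times n}$ be a P-matrix such that any $n$ columns of $[I;-M]$ are linearly independent. For every deterministic sink-finding algorithm $\A$, there is a non-degenerate instance $(M,\vq)$ on whose P-cube $\A$ makes at least $n$ queries.
\end{theorem}

\begin{proof}
Let $\chi$ be the sign of the determinant on the columns of $[I;-M]$. It suffices to show that each $O_x$ is a P-cube for $M$. Put $(e_1,\dots,e_n):=B(x)$ and $\vq:=\sum_j\varepsilon^je_j$. For each $(n-1)$-tuple $G$ of $E$,
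\[
\det(G,-\vq)=-\sum_{j=1}^n\varepsilon^j\det(G,e_j),
\]
and $\det(G,e_j)\neq0$ exactly if $e_j\notin G$. If $\varepsilon>0$ is small enough, the first non-zero term decides the sign for each of the finitely many $G$. The chirotope of $[I;-M;-\vq]$ is then $\chi_x$.
\end{proof}

For the same reason, Corollary~\ref{cor:random} holds for the P-cubes of $M$.

\begin{example}
For $M=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$, the values $O_x(v)$ are as follows.
\[
\begin{array}{c|cc|cc}
 & x=00 & x=01 & x=10 & x=11\\\hline
v=00 & (-,-) & (-,+) & (+,-) & (+,-)\\
v=01 & (-,+) & (-,-) & (+,+) & (+,+)\\\hline
v=10 & (+,-) & (+,-) & (-,-) & (-,+)\\
v=11 & (+,+) & (+,+) & (-,+) & (-,-)
\end{array}
\]
No query $v$ distinguishes the two instances with $x_1\neq v_1$, so a second query is needed.
\end{example}

\section{The Total Search Version of P-OMCP}\label{sec:total}

We now drop all promises. In \textsc{Total-USO}, we are given a Boolean circuit computing an orientation, and must find a sink or two vertices that clash. The corresponding problem for oriented matroids is the following.

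\begin{definition}[\textsc{Total-P-OMCP}~\cite{bw}]
Given an oriented matroid $\hM$ on $E\cup\{q\}$ by a Boolean circuit computing its oracle, find one of the following.
\begin{itemize}[leftmargin=1.6cm]
\item[(M1)] A complementary circuit that is positive at $q$ and nowhere negative.
\item[(MV1)] A sign-reversing circuit supported in $E$.
\item[(MV2)] A complementary $n$-subset of $E$ that is not a basis.
\item[(MV3)] Distinct complementary circuits $X,Y$ with $X_q=Y_q=+$ and $X_eY_{\overline e}\neq-$ for all $e\in E$.
\end{itemize}
\end{definition}

In~\cite{bw}, the last condition of (MV3) requires for each $i$ that $X_{s_i}Y_{t_i}=X_{t_i}Y_{s_i}=0$ or $(X_{s_i},X_{t_i})=(Y_{t_i},Y_{s_i})$. The two forms are equivalent, because for complementary circuits $X_eY_{\overline e}\neq0$ forces $X_{\overline e}=Y_e=0$. We first check that the three \emph{violations} refute the promise.

\begin{lemma}\label{lem:sound}
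An extension of a P-matroid has no solution of type (MV1), (MV2) or (MV3).
\end{lemma}

\begin{proof}
Type (MV1) is excluded by definition. Since the rank is $n$, a set of type (MV2) contains the support of a circuit. This circuit is complementary, and so it is sign-reversing. Given $X,Y$ of type (MV3), eliminate $q$ to obtain a circuit $Z$ supported in $E$ with $Z_e\in\{0,X_e,-Y_e\}$ for all $e$. Suppose that $Z$ is non-zero on both elements of a pair. Since neither $X$ nor $Y$ is, we can name the pair $e,\overline e$ so that $Z_e=X_e$ and $Z_{\overline e}=-Y_{\overline e}$. Then $Z_eZ_{\overline e}=-X_eY_{\overline e}\neq+$. Thus $Z$ is sign-reversing, again a contradiction.
\end{proof}

The orientation $O$ of~\cite{bw} is defined at a vertex $v$ by three rules.
\begin{enumerate}[label=(\roman*)]
\item If $B(v)$ is not a basis, then $v$ is a sink.
\item Otherwise, $O(v)_i$ is given by \eqref{eq:klaus} whenever that value is non-zero.
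\item Each remaining entry $O(v)_i$ is $-$ if $v_i=0$, and $+$ if $v_i=1$.
\end{enumerate}

\begin{theorem}[{\cite[Section 5]{bw}}]\label{thm:total}
The map $\hM\mapsto O$ reduces \textsc{Total-P-OMCP} to \textsc{Total-USO} in polynomial time, and every clash is mapped back to a violation.
\end{theorem}

\begin{proof}
Evaluating $O$ takes one oracle call and a case distinction per coordinate, so a Boolean circuit for $O$ can be built in polynomial time. We map a solution back with at most two oracle calls. If it involves a vertex $v$ for which $B(v)$ is not a basis, we return $B(v)$, which has type (MV2). Assume that it involves no such vertex.

If $v$ is a sink, then $C(B(v),q)$ has no negative entry by (ii), so it has type (M1).

If $v$ and $w$ clash, then $X:=C(B(v),q)$ and $Y:=C(B(w),q)$ have type (MV3). Indeed, both are complementary and positive at $q$. If $X=Y$, then for any $i$ with $v_i\neq w_i$ this circuit vanishes on both $s_i$ and $t_i$, and (iii) gives $O(v)_i\neq O(w)_i$. If $X_eY_{\overline e}=-$, then $e=b_i(v)$ and $\overline e=b_i(w)$ for some $i$, so $v_i\neq w_i$, and (ii) gives $O(v)_i\neq O(w)_i$. Either case contradicts the clash.
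\end{proof}

By Lemma~\ref{lem:sound} and Theorem~\ref{thm:total}, an extension of a P-matroid, degenerate or not, yields an orientation without a clash, that is, a USO. This includes Klaus' result. Finally, Fearnley, Gordon, Mehta and Savani~\cite{ueopl} placed \textsc{Total-USO} in the class \textsf{UEOPL} (Unique End of Potential Line), so we recover the following consequence.

\begin{corollary}[\cite{bw}]
The class \textsf{UEOPL} contains \textsc{Total-P-OMCP}.
\end{corollary}

\end{document}
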